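# How Many Clients Can $K$-of-$M$ Expert Selection Serve? Tight Bounds for Separated Top-1 Gates on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The DDOME system of Farhat et al. personalizes a Mixture-of-Experts (MoE) without fine-tuning. Each client downloads $K$ of $M$ experts, and a shared gate sends each test input to one of them. This gives $\binom MK$ personalized models, whereas client clustering gives $M$. We determine how much of this gain is usable when all clients have standard Gaussian inputs and the accuracy is fixed.

Suppose the gate is affine and the downloaded gate vectors are separated. Then, for arbitrary experts and in every dimension, a list of $M^{O((\log K)^q)}$ models does as well as all the subsets on all targets of approximate degree $q$ with bounded fourth moment. A construction with constant experts matches this exponent for every fixed $q$, when $K$ is large and $M$ is at least a fixed power of $K$. The pool size needed to serve uniformly random linear clients in $\mathbb R^d$ satisfies
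$$\log M=\Theta\big(d/\log K+\sqrt d\big).$$
By contrast, the weighted sum that DDOME uses during training needs only $O(d)$ experts when $K=d$. We also obtain exponents polylogarithmic in $K$ for Lipschitz gates with a fixed margin and, on linear targets, for unrestricted affine gates with affine experts.

> **Paper Meta-Analysis Card**
>
> **Research genesis:** DDOME stores many experts and transmits few. We ask how far more storage or more communication can take this design.
>
> **Methodology:** We bound a Gaussian width by sampling the gate repeatedly and integrating by parts. The matching construction uses the sensitivity of a Gaussian maximum to small shifts.
>
> **What remains open:** Hard gates with no regularity, and a factor $\log K$ in the exponent for affine gates without separation.
>
> **Limitations:** Clients share one Gaussian input distribution. The results concern representation, not training.

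## 1 Introduction

A simple way to personalize federated models is clustering: store $M$ models and give each client the best one [2, 3, 4]. Farhat et al. [1] propose a more flexible design. In their system, DDOME, a client receives $K$ experts from a pool of $M$. At test time, each input goes to the downloaded expert with the highest score under a gate shared by all clients. They distinguish this from clustering, and report good accuracy on unseen clients with $K=2$.

Their theorem shows that one training schedule, experts first and gate second, is inadequate. Better training, larger experts and better selection rules might all improve the system. None of them changes the form of its test-time predictor. This raises a question: *"With the best possible experts, gate and selection, how many different clients can $K$-of-$M$ selection serve?"*

Counting subsets gives an upper bound of $M^K$. We know of no earlier work that lowers the exponent $K$ for input-dependent gates and arbitrary experts.

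- Covering and oracle bounds for parametric MoEs [5, 6] grow with the number of parameters.
- Boix-Adserà and Rigollet [7] show that the number of possible *active* sets governs the expressivity of a single MoE layer. Here one expert is active, and we count the functions obtained by changing the *available* set.
- Liao and Kyrillidis [8] analyze joint training on one teacher. Zheng and Yener [9] study the assignment of expert subsets to clients that have their own routers.
- The closest mathematical precedent is Maurey's lemma [10]. It covers the convex hull of $M$ bounded functions by $M^{O(1/\eta^2)}$ balls of radius $\eta$. This is the case of a gate that ignores its input.

**Main hypothesis and our contributions.** The gate is shared, so a client can influence it only weakly on each input. We show that this lowers the exponent from $K$ to a power of $\log K$. All statements below are for Gaussian inputs and fixed accuracy.

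- For bounded experts and any softmax gate with $L$-Lipschitz logits, the degree-$\le q$ parts of all personalized models are covered by $M^{O((1+L)^{2q})}$ balls. The bound depends on neither $K$ nor $d$ (Theorem 1).
- For top-1 routing with a separated affine gate and arbitrary experts, clustering with $M^{O((\log K)^q)}$ models is as good on targets of approximate degree $q$ with bounded fourth moment. A similar statement holds for Lipschitz gates with a margin (Theorem 2).
- The exponent $(\log K)^q$ is attained for every fixed $q$, when $K$ is large and $M\ge K^{C}$ (Theorem 3). For linear clients and separated affine gates, we determine the logarithm of the necessary pool size up to constants for every $K\ge2$ (Corollary 4).
- For affine experts and linear targets, separation can be dropped at the price of one factor $\log K$ in the exponent (Theorem 5). This covers the gates and experts in the theory of [1].

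## 2 Background

**Notation.** Let $\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(\gamma)$ and $L^4(\gamma)$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The operator $\Pi_q$ projects onto Hermite polynomials of degree $q$, and $\Pi_{\le q}=\Pi_0+\dots+\Pi_q$. Logarithms are natural, and $K,M\ge2$.

**Problem formulation.** A *pool* consists of measurable experts $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ and gate logits $g_1,\dots,g_M:\mathbb R^d\to\mathbb R$. Any frozen feature extractor, such as the common expert of [1], is part of the logits.

A client has a target $y\in L^2(\gamma)$. It downloads a nonempty set $S\subseteq[M]$ with $|S|\le K$ and uses the test-time rule of [1, Algorithm 1]:
$$f_S(x)=f_{J_S(x)}(x),\qquad J_S(x)=\arg\max_{j\in S}g_j(x).$$
Ties go to the smallest index. The set $S$ may depend on $y$ in any way, so our impossibility results hold for every training procedure and selection rule.

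The gate is *affine* if $g_j(x)=v_j\cdot x+b_j$. In that case, $S$ is *$\delta$-separated* if
$$|v_j|\le1\ \text{ for } j\in S,\qquad |v_i-v_j|\ge\delta\ \text{ for distinct } i,j\in S.$$
The first condition is a normalization, since rescaling all logits by a positive constant leaves $f_S$ unchanged. The orthonormal gates of [1] are $\sqrt2$-separated.

**Targets.** For $q\ge1$, $B\ge1$ and $\eta\in(0,1)$, define
$$\mathcal Y(q,B,\eta)=\{y:\ \|y\|_4\le B,\ \|y-\Pi_{\le q}y\|\le\eta\}.$$
The following families lie in such classes, with parameters independent of $d$.

- Unit-norm polynomials of degree $q$, with $B=3^{q/2}$, by hypercontractivity.
- Functions that are 1-Lipschitz and bounded by $B$, with $q\ge\eta^{-2}$. Indeed, $\|y-\Pi_{\le q}y\|^2\le\mathbb E|\nabla y|^2/(q+1)$.
- The piecewise linear teachers of [1, Section 3] with a fixed number $m$ of pieces, with $B=(3m)^{1/4}$ and $q=q(m,\eta)$. Up to rotation they depend on $2m$ coordinates and form a compact subset of $L^2$, so their Hermite tails vanish uniformly.

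## 3 The Limits of Personalization by Expert Selection

We begin with soft gates. A client may add arbitrary offsets $\beta\in[-\infty,\infty)^M$, not all $-\infty$, to the logits. Set
$$\pi_j^\beta(x)=\frac{e^{g_j(x)+\beta_j}}{\sum_l e^{g_l(x)+\beta_l}},\qquad F_\beta=\sum_j\pi_j^\beta f_j .$$
Restricting the gate to $S$ corresponds to $\beta_j=0$ on $S$ and $\beta_j=-\infty$ elsewhere.

**Theorem 1.** *Suppose that $|f_j|\le1$ and that $g_j$ is $L$-Lipschitz for every $j$. For all $q\ge1$ and $\eta>0$, the set $\{\Pi_{\le q}F_\beta\}_\beta$ is covered by at most*
$$M^{C_q(1+L)^{2q}/\eta^2}$$
*balls of radius $\eta$ in $L^2(\gamma)$. The constant $C_q$ depends only on $q$.*

**Remarks:** The experts need not be continuous, and the gate needs only one derivative however large $q$ is. We therefore cannot obtain the Hermite coefficients by differentiating $F_\beta$. Instead, the proof compares what $k$ and $k+1$ samples from the gate reveal about a random client.

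We now turn to the top-1 rule.

**Theorem 2.** *Fix $q,B,\eta$ and put $\tau=\eta^4/(8B^4)$. Consider a pool with arbitrary experts, in one of the following two settings.*

*(a) The gate is affine. The admissible sets are the $\delta$-separated sets of size at most $K$.*

*(b) The logits are $L$-Lipschitz, and $\Delta>0$. A set of size at most $K$ is admissible if, outside a set of inputs of measure at most $\tau$, its largest logit exceeds its other logits by at least $\Delta$.*

*Then there is a list $\mathcal H$ of functions such that, for every $y\in\mathcal Y(q,B,\eta)$ and every admissible $S$,*
$$\min_{h\in\mathcal H}\|y-h\|\le\|y-f_S\|+4\eta .$$
*In case (a), $|\mathcal H|\le M^{C(\log K)^q}$ with $C=C(q,B,\eta,\delta)$. In case (b), $|\mathcal H|\le M^{C(1+(L/\Delta)\log K)^{2q}}$ with $C=C(q,B,\eta)$.*

The exponent in case (a) cannot be improved.

**Theorem 3.** *For every $q\ge1$ and $\varepsilon\in(0,1)$ there are $c,C,\delta>0$ with the following property. Let $K\ge C$ and $M\ge K^C$. In some dimension $d$, there exist a pool of $M$ constant experts with an affine gate, and at least*
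$$M^{c(\log K)^q}$$
*unit-norm polynomials $y$ of degree $q$ at mutual distance at least $1$, such that each satisfies $\|y-f_S\|\le\varepsilon$ for some $\delta$-separated $S$ with $|S|\le K$.*

**Remarks:** Let $\varepsilon<1/2$ and choose $\eta$ with $\varepsilon+4\eta<1/2$. A member of $\mathcal H$ is within $\varepsilon+4\eta$ of at most one target in a 1-separated family. Thus, for small fixed $\delta$ and in the range of Theorem 3, the largest such family of unit-norm degree-$q$ polynomials that can be served has size $M^{\Theta((\log K)^q)}$. Theorem 2(a) uses Theorem 1 with $L\asymp\sqrt{\log K}$, so the power $2q$ in Theorem 1 is also optimal.

Next, consider clients with targets $y_w(x)=w\cdot x$, where $w$ is uniform on the unit sphere of $\mathbb R^d$. Every single shared model has mean squared error at least $1$ on this population. Let $M^\star(d,K,\varepsilon)$ be the smallest size of a pool, with arbitrary experts and an affine gate, for which
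$$\mathbb E_w\min_S\|y_w-f_S\|^2\le\varepsilon. \tag{1}$$
The minimum is over $\tfrac12$-separated sets of size at most $K$.

**Corollary 4.** *Fix $\varepsilon\in(0,1)$. For all $d\ge d_0(\varepsilon)$ and all $K\ge2$,*
$$\log M^\star(d,K,\varepsilon)=\Theta_\varepsilon\Big(\frac d{\log K}+\sqrt d\Big).$$
*The lower bound also holds with any fixed separation $\delta>0$, with constants depending on $\delta$.*

Polynomially many downloads therefore save only a factor $O(\log d)$ in the exponent over clustering. Even unlimited downloads require a pool of size $e^{\Omega(\sqrt d)}$ to reduce the error by one percent.

For affine experts, no condition on the gate vectors is needed.

**Theorem 5.** *Suppose that the gate and the experts are affine. For every $\eta\in(0,1)$ there is a list $\mathcal H$ of at most $M^{C(\eta)(\log K)^2}$ functions such that*
$$\min_{h\in\mathcal H}\|y_w-h\|\le\|y_w-f_S\|+2\eta$$
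*for all unit vectors $w$ and all $S$ with $|S|\le K$. If such a pool satisfies (1) with the minimum over all these sets, where $\varepsilon\in(0,1)$ and $d\ge d_0(\varepsilon)$, then*
$$\log M\ge c(\varepsilon)\big(d/(\log K)^2+d^{1/3}\big).$$

These restrictions do not apply to the predictor that DDOME trains, which is $\sum_{j\in S}\mathrm{softmax}(g(x))_jf_j(x)$.

**Proposition 6.** *With a constant gate and linear experts, this weighted sum can do each of the following.*

*(i) For $d\ge M\ge4K$, represent exactly at least $(\lfloor M/K\rfloor/4)^{K/2}$ unit-norm linear targets at mutual distance at least $1$.*

*(ii) For $K=d$ and $M=O_\varepsilon(d)$, achieve mean squared error at most $\varepsilon$ on the population $y_w$.*

**Remarks:** At $K=d$, the top-1 rule with a separated affine gate needs $e^{\Theta(d/\log d)}$ experts for the same population. The weighted sum escapes Theorem 1 by adding large outputs that mostly cancel. A top-1 rule cannot use such cancellation, so its experts can be clipped at little cost.

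The proofs are in Appendices A–D.

## 4 Overview of the Construction

We describe the construction behind Theorem 3 informally, starting with a linear target $w\cdot x$. Appendix C gives the proof.

**Server-side.** The pool has at most $K$ slots, each containing many candidates with independent Gaussian gate vectors. All candidates in a slot output the same constant $\theta$, and many slots share each value of $\theta$.

**Client-side.** From every slot, the client picks a candidate whose gate vector leans toward $w$ by the amount $\rho\theta$. This is possible when $\log M\gtrsim\rho^2d+\log K$.

**The gating function.** With suitable shared offsets, a selected logit is approximately
$$\rho\big(\theta\,(w\cdot x)-\theta^2/2\big)+\text{standard Gaussian noise}.$$
The first term is largest at $\theta=w\cdot x$, but it is much smaller than the noise. However, the maximum of $K^{\Omega(1)}$ independent Gaussians fluctuates by only $O(1/\sqrt{\log K})$. Hence $\rho\asymp1/\sqrt{\log K}$ is enough for nearly the right $\theta$ to win. This allows $d\asymp\log M\log K$.

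**Higher degrees.** The gate can also quantize an extra block of $c\log K$ input coordinates, and the client can choose a different $w$ for each quantization cell. Each extra block raises the degree by one and multiplies the dimension of the target family by $c\log K$.

Gaussian maxima have been used to amplify weak correlations in distributed estimation [11], and random spherical caps play a similar role in nearest-neighbor search [12]. Our selection step uses rejection sampling from shared randomness, as in [13].

## 5 Broader impacts and limitations

**Broader impacts.** In the settings above, the number of expert subsets greatly overstates the ability to personalize. The same bounds apply to task-specific pruning of a single top-1 MoE layer whose gate and experts are frozen.

**Limitations.**

- *Common inputs:* Our clients differ in their targets. The experiments of [1] use label skew, under which input distributions also differ, and our results do not contradict them.
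- *Gate regularity:* We prove nothing beyond counting for arbitrary measurable gates. Without separation, Theorem 5 leaves a factor $\log K$ in the exponent.
- *Selection:* The construction chooses $S$ from the target. It does not show that $S$ can be found from unlabeled data, or that training finds the pool.
- *Constants:* We have not optimized the dependence on degree, accuracy or separation. The gain over counting is asymptotic in $K$.

## 6 Conclusions

On Gaussian inputs and at fixed accuracy, $K$-of-$M$ selection with a shared, separated affine top-1 gate serves $M^{\Theta((\log K)^q)}$ distinct degree-$q$ clients, for large $K$ and $M\ge K^C$. This is more than clustering can serve and far less than the number of subsets. Better training and more expressive experts cannot raise this limit. Combining several unbounded experts on each input can.

## Appendix A: Gaussian preliminaries

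We use three standard facts.

- **(F1)** *Sudakov's inequality* [14]. For a bounded $T\subset\mathbb R^n$, let $\omega(T)=\mathbb E\sup_{t\in T}\xi\cdot t$, where $\xi$ is standard Gaussian. Then $T$ is covered by at most $\exp(C\omega(T)^2/\eta^2)$ balls of radius $\eta$, with $C$ absolute.
- **(F2)** *Caps* [15]. If $w$ is uniform on the unit sphere of $\mathbb R^n$, $|u|=1$ and $t\ge0$, then $\Pr(w\cdot u\ge t)\le e^{-nt^2/2}$.
- **(F3)** A nonnegative random variable with a log-concave density has standard deviation at most its mean. This holds for every law with increasing failure rate [16].

The next two lemmas are also standard. The second rests on the overlap identity from spin glass theory; see [17].

**Lemma 7.** *Let $\xi$ be a standard Gaussian vector and let $E$ be an event of probability $p>0$. Then $|\mathbb E[\xi\mid E]|^2\le2\log(1/p)$. Consequently, if $J$ takes at most $N$ values, then $\mathbb E\,|\mathbb E[\xi\mid J]|^2\le2\log N$.*

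*Proof.* Let $\mu=\mathbb E[\xi\mid E]$. Jensen's inequality gives $e^{|\mu|^2}\le\mathbb E[e^{\mu\cdot\xi}\mid E]\le e^{|\mu|^2/2}/p$. For the second claim, average over $J$, whose entropy is at most $\log N$. ∎

**Lemma 8.** *Let $S$ be $\delta$-separated with $|S|\le K$. For $\lambda>0$, let $\pi_j(x)\propto e^{\lambda(v_j\cdot x+b_j)}$ be a probability vector on $S$. Then*
$$\mathbb E\big[1-\max_j\pi_j(x)\big]\le\frac{2\sqrt{2\log K}}{\lambda\delta^2}.$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E\sum_j\pi_j\,v_j\cdot x=\frac\lambda2\,\mathbb E\sum_{i,j}\pi_i\pi_j|v_i-v_j|^2\ge\frac{\lambda\delta^2}2\,\mathbb E\Big[1-\sum_j\pi_j^2\Big].$$
The left side is at most $\mathbb E\max_jv_j\cdot x\le\sqrt{2\log K}$. Finally, $\sum_j\pi_j^2\le\max_j\pi_j$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Analysis of repeated samples from the gate

Assume the hypotheses of Theorem 1 and fix $q\ge0$. Let $G=\sum_\alpha\xi_\alpha H_\alpha$, where $(H_\alpha)$ is an orthonormal basis of the degree-$q$ Hermite polynomials and $\xi$ is standard Gaussian. Fix a finite set of offset vectors, and let $\beta(\xi)$ maximize $\langle G,F_\beta\rangle_{L^2(\gamma)}$ over this set.

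Draw $x\sim\gamma$ independently of $\xi$. Given $(\xi,x)$, draw $J_1,J_2,\dots$ independently from $\pi^{\beta(\xi)}(x)$. For $0\le s\le q$ and $k\ge1$, define $a_s(k)\ge0$ by
$$a_s(k)^2=\mathbb E\,\big|\mathbb E[\nabla^sG(x)\mid x,J_1,\dots,J_k]\big|^2 .$$
For each $s$, this is nondecreasing in $k$ and at most $\mathbb E|\nabla^sG(x)|^2<\infty$. Since $|f_j|\le1$,
$$\mathbb E\max_\beta\langle G,F_\beta\rangle=\mathbb E[G(x)f_{J_1}(x)]\le a_0(1). \tag{2}$$

The tensor $\nabla^qG$ does not depend on $x$, and the map $\xi\mapsto\nabla^qG$ is $\sqrt{q!}$ times a linear isometry. Applying Lemma 7 conditionally on $x$ gives
$$a_q(k)^2\le2\,q!\,k\log M. \tag{3}$$
The next lemma passes from order $s+1$ to order $s$, at the cost of one more sample.

**Lemma 9.** *For $0\le s<q$ and $k\ge1$,*
$$a_s(k)^2\le a_{s+1}(k+1)^2+4kL\,a_{s+1}(k+1)\,a_s(k+1).$$

*Proof.* Write $J=(J_1,\dots,J_k)$ and $T=\nabla^sG(x)$. Put
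$$\Phi=\mathbb E[T\mid x,J],\qquad\Psi=\mathbb E[\nabla T\mid x,J].$$
Let $\Phi^+$ and $\Psi^+$ be the same conditional expectations given $J_{k+1}$ as well. The likelihood of $J$ is $p=\prod_{i\le k}\pi^{\beta(\xi)}_{J_i}(x)$. Where $p>0$, its logarithmic gradient in $x$ is, almost everywhere,
$$\ell=\sum_{i\le k}\Big(\nabla g_{J_i}(x)-\sum_j\pi_j^{\beta(\xi)}(x)\nabla g_j(x)\Big).$$

Fix a value of $J$ that has positive probability. For each of the finitely many offsets, $p$ either vanishes identically or has a $2kL$-Lipschitz logarithm. Thus $\Phi=\mathbb E_\xi[Tp]/\mathbb E_\xi[p]$ is a finite combination of polynomials with bounded Lipschitz weights. This justifies the differentiation and integration by parts below. The quotient rule gives
$$\nabla\Phi=\Psi+\mathbb E[(T-\Phi)\otimes\ell\mid x,J].$$

Every entry $H$ of $T$ is a Hermite polynomial of degree $q-s$, so
$$(q-s)\int Hu\,d\gamma=\int\nabla H\cdot\nabla u\,d\gamma .$$
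Take $u$ to be the corresponding entry of $\Phi p$. Summing over entries and over $J$, and averaging over $\xi$, we obtain
$$(q-s)\,a_s(k)^2=a_{s+1}(k)^2+\mathbb E\langle\Psi,(T-\Phi)\otimes\ell\rangle+\mathbb E\langle\nabla T,\Phi\otimes\ell\rangle. \tag{4}$$

The vector $\ell$ still depends on $\xi$. To remove this dependence, set
$$\tilde\ell=\sum_{i\le k}\big(\nabla g_{J_i}(x)-\nabla g_{J_{k+1}}(x)\big).$$
Then $\mathbb E[\tilde\ell\mid\xi,x,J]=\ell$, so $\tilde\ell$ can replace $\ell$ in (4). Moreover, $\tilde\ell$ is a function of $(x,J,J_{k+1})$ and $|\tilde\ell|\le2kL$. The last two terms of (4) therefore equal
$$\mathbb E\langle\Psi,(\Phi^+-\Phi)\otimes\tilde\ell\rangle+\mathbb E\langle\Psi^+,\Phi\otimes\tilde\ell\rangle .$$
Use Cauchy–Schwarz and $\mathbb E|\Phi^+-\Phi|^2\le\mathbb E|\Phi^+|^2$ to bound this by
$$2kL\big(a_{s+1}(k)\,a_s(k+1)+a_{s+1}(k+1)\,a_s(k)\big).$$
The lemma follows from monotonicity in $k$ and $q-s\ge1$. ∎

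### B.2 Proof of Theorem 1

Let $D_s=\sqrt{2\,q!\log M}\,\big(30(1+L)\big)^{q-s}$. We show by downward induction on $s$ that
$$a_s(k)\le D_s\,(k+q)^{q-s+1}\qquad\text{for all }k\ge1.$$
The case $s=q$ follows from (3).

Assume the claim for $s+1$, and let $Z=\sup_ka_s(k)/(k+q)^{q-s+1}$. This is finite because $a_s$ is bounded. Replacing $k$ by $k+1$ multiplies any power of $k+q$ with exponent at most $q+1$ by at most $e$. Dividing Lemma 9 by $(k+q)^{2(q-s+1)}$ and taking the supremum gives
$$Z^2\le e^2D_{s+1}^2+4e^2L\,D_{s+1}Z.$$
Hence $Z\le(e+4e^2L)D_{s+1}\le D_s$, which completes the induction.

The bound does not depend on the finite set of offsets. By (2), the set $\{\Pi_qF_\beta\}_\beta$ has Gaussian width at most $D_0(q+1)^{q+1}$. Summing the widths over the degrees $0,\dots,q$ gives
$$\omega\big(\{\Pi_{\le q}F_\beta\}_\beta\big)\le C_q'(1+L)^q\sqrt{\log M}.$$
The theorem follows from (F1). ∎

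### B.3 Proof of Theorem 2

Let $R=B^2/\eta$, and let a bar denote clipping to $[-R,R]$. We have $\|y-\bar y\|^2\le\mathbb Ey^4/R^2\le\eta^2$. Since clipping is 1-Lipschitz,
$$\|y-\bar f_S\|\le\|y-f_S\|+\eta. \tag{5}$$

For an admissible $S$, let $\pi_j\propto e^{\lambda g_j}$ on $S$, and let $F^S=\sum_{j\in S}\pi_j\bar f_j$. We choose $\lambda$, independently of $S$, so that $\mathbb E[1-\pi_{J_S}]\le2\tau$.

- In case (a), take $\lambda=\sqrt{2\log K}/(\tau\delta^2)$ and apply Lemma 8. Experts with $|v_j|>1$ lie in no admissible set, so we may replace their logits by zero. The scaled logits are then $\lambda$-Lipschitz.
- In case (b), take $\lambda=\log(K/\tau)/\Delta$. Then $\mathbb E[1-\pi_{J_S}]\le\tau+Ke^{-\lambda\Delta}=2\tau$. The scaled logits are $\lambda L$-Lipschitz.

In both cases, $\|\bar f_S-F^S\|^2\le4R^2\cdot2\tau=\eta^2$. Together with (5), this gives
$$\|y-\Pi_{\le q}F^S\|\le\eta+\|y-F^S\|\le\|y-f_S\|+3\eta.$$
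Apply Theorem 1 to the experts $\bar f_j/R$ and the scaled logits, with radius $\eta/R$. The centers of the resulting cover, multiplied by $R$, form the list $\mathcal H$. ∎

## Appendix C: Proofs of Theorem 3, Corollary 4 and Proposition 6

Write $x=(x_0,x_1,\dots,x_{q-1})\in\mathbb R^n\times(\mathbb R^r)^{q-1}$. A tensor $A\in\mathbb R^n\otimes(\mathbb R^r)^{\otimes(q-1)}$ defines the multilinear target
$$y_A(x)=A[x_0,x_1,\dots,x_{q-1}].$$
The map $A\mapsto y_A$ is a linear isometry into $L^2(\gamma)$.

**Lemma 10.** *Fix $q\ge1$ and $\varepsilon\in(0,1)$. There are $c_1,C_1,\delta>0$ such that the following holds for $K\ge C_1$, $r=\lfloor c_1\log K\rfloor$ and $n\ge C_1\log K$. Some pool with constant experts, an affine gate and*
$$\log M\le C_1(n/\log K+\log K)$$
*satisfies $\mathbb E_A\min_S\|y_A-f_S\|^2\le\varepsilon$. Here $A$ is uniform on the unit sphere, and $S$ ranges over $\delta$-separated sets of size at most $K$. For $q=1$, one can take $\delta=1/2$.*

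*Proof.* Choose $R\ge2$ with $9^{q+1}/R^2\le\varepsilon/3$, and $\eta\in(0,1)$ with $9\eta^2\le\varepsilon/3$. Set
$$\tau=\varepsilon/(189R^2),\qquad\Theta=\eta\mathbb Z\cap[-2R,2R].$$
We construct a random pool with outputs in $\Theta$, independent of $A$. We also construct a random $\delta$-separated set $S$, chosen without seeing $x$, such that
$$\Pr\big(|y_A(x)|\le R,\ |f_S(x)-y_A(x)|>3\eta\big)\le7\tau. \tag{6}$$

This is enough. The squared error is at most $9R^2$ when $|y_A|\le R$, and at most $9y_A^4/R^2$ otherwise. Since $\mathbb Ey_A^4\le9^q$, its expectation is at most
$$9\eta^2+63R^2\tau+9^{q+1}/R^2\le\varepsilon.$$
Some fixed pool then does at least as well.

Below, the constants $\zeta,c_1,B_0,\kappa,\Lambda,C_1$ are fixed in that order. They depend only on $q$ and $\varepsilon$.

**Step 1: quantizing the extra blocks.** Take a maximal $\zeta$-separated subset of the unit sphere of $\mathbb R^r$, with $\zeta<1$. It has at most $(3/\zeta)^r$ points. Let $\mathcal Z$ be its $(q-1)$-fold product, and call the elements of $\mathcal Z$ *cells*. For $q=1$ there is a single cell.

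Put $x'=(x_1,\dots,x_{q-1})$, and let $z^\star$ maximize $z\cdot x'$ over $\mathcal Z$. Each $z^\star_i$ is within $\zeta$ of $x_i/|x_i|$. Define
$$w_z=A[\,\cdot\,,\sqrt r z_1,\dots,\sqrt r z_{q-1}]\in\mathbb R^n.$$
By isotropy of $A$, we have $\mathbb E_A|w_z|^2=1$ and
$$\mathbb E_{A,x_0}\big(y_A(x)-w_{z^\star}\cdot x_0\big)^2=\Big|\bigotimes_{i\ge1}\frac{x_i}{\sqrt r}-\bigotimes_{i\ge1}z_i^\star\Big|^2.$$
The right side is at most $((1+2\zeta)^{q-1}-1)^2$ when every $|x_i|/\sqrt r$ is within $\zeta$ of $1$. That event has probability tending to one as $r\to\infty$. So for small $\zeta$ and large $r$, we have $|y_A-w_{z^\star}\cdot x_0|\le\eta$ with probability at least $1-\tau$. Fix such a $\zeta$, and choose $c_1$ so that $|\mathcal Z|\le K^{1/3}$.

Let $\tilde w_z=w_z\mathbf 1\{|w_z|^2\le1/\tau\}$ and $t_z=\tilde w_z\cdot x_0$. Since $z^\star$ is independent of $A$, Markov's inequality gives
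$$\Pr(|y_A-t_{z^\star}|>\eta)\le2\tau. \tag{7}$$

**Step 2: the pool and the selection.** Let $m_0=\lfloor K^{1/3}\rfloor$. Write $\varphi$ and $Q$ for the standard normal density and upper tail. Define $b$ and $\nu$ by
$$Q(b)=1/m_0,\qquad\nu=\varphi(b)/Q(b).$$
Then $\nu\asymp\sqrt{\log K}$. Put $\rho=\kappa/\nu$.

The *slots* are the triples $(z,\theta,i)\in\mathcal Z\times\Theta\times[m_0]$. For large $K$ there are at most $K$ of them. Each slot contains $N$ independent candidates $u\sim\mathcal N(0,I_n)$. A candidate is an expert with constant output $\theta$ and logit
$$\Lambda\,z\cdot x'+u\cdot x_0/\sqrt n-\rho\theta^2/2 .$$
We also include one fallback expert with zero output and zero logit.

In slot $(z,\theta,i)$, the client seeks a candidate with law $\mathcal N(\mu,I_n)$, where $\mu=\rho\theta\sqrt n\,\tilde w_z$. Note that $|\mu|^2\le V:=4R^2\rho^2n/\tau$. Let
$$W(u)=e^{\mu\cdot u-|\mu|^2/2},\qquad\Gamma=K^2e^V,\qquad N=\lceil K\Gamma\rceil.$$
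The client accepts each candidate independently with probability $\min(1,W(u)/\Gamma)$, and takes the first accepted one. If there is none, it takes the first candidate.

We have $\mathbb E(W-\Gamma)_+\le\mathbb EW^2/\Gamma\le K^{-2}$. An accepted candidate has density at least $\min(W,\Gamma)$ relative to $\mathcal N(0,I_n)$. Its law is therefore within $K^{-2}$ of $\mathcal N(\mu,I_n)$ in total variation. The probability of no acceptance is at most $e^{-K(1-K^{-2})}\le K^{-2}$.

At a total cost of $2/K\le\tau$ in (6), we may thus assume that, given $A$, the selected vectors are independent and have exactly the desired laws. The pool has at most $KN+1$ experts, so $\log M\le V+O(\log K)$, as required.

Let $\sigma=|x_0|/\sqrt n$. The selected logit in slot $(z,\theta,i)$ is now
$$\Lambda z\cdot x'+\rho(\theta t_z-\theta^2/2)+\sigma Z_{z,\theta,i},$$
where the $Z_{z,\theta,i}$ are independent standard normals, independent of $(A,x)$. Set
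$$Y_{z,\theta}=\nu\big(\max_iZ_{z,\theta,i}-b\big).$$
These variables converge in law to the Gumbel distribution as $K\to\infty$, so their laws are tight. Concavity of $\log Q$ also gives
$$\Pr(Y_{z,\theta}\ge s)\le m_0Q(b+s/\nu)\le e^{-s}\qquad\text{for all real }s. \tag{8}$$
The winning pair $(z,\theta)$ is the one that maximizes
$$X_{z,\theta}=\nu\Lambda\,z\cdot x'+\kappa(\theta t_z-\theta^2/2)+\sigma Y_{z,\theta}.$$

**Step 3: the best output in cell $z^\star$.** By tightness, choose $B_0$ so that, for large $K$, the event
$$E=\Big\{\sigma\in[\tfrac12,2],\ \max_\theta|Y_{z^\star,\theta}|\le B_0\Big\}$$
has probability at least $1-2\tau$. Set $\kappa=3B_0/\eta^2$.

Suppose that $E$ holds, $|y_A|\le R$ and $|y_A-t_{z^\star}|\le\eta$. Some $\theta_0\in\Theta$ is within $\eta$ of $t_{z^\star}$. If $|\theta-t_{z^\star}|>2\eta$, then
$$X_{z^\star,\theta_0}-X_{z^\star,\theta}\ge\tfrac32\kappa\eta^2-4B_0>0.$$
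So if the winner lies in cell $z^\star$, its output is within $3\eta$ of $y_A$.

**Step 4: the winning cell.** This step is needed only for $q\ge2$. Let $\Delta_z=(z^\star-z)\cdot x'\ge0$. On $E$, a pair $(z,\theta)$ can match or beat $(z^\star,0)$ only if
$$Y_{z,\theta}\ge\nu\Lambda\Delta_z/2-4B_0-4\kappa R|t_z|.$$
Given $(A,x')$, the variable $t_z$ is a centered Gaussian of variance at most $1/\tau$. Apply (8), integrate over $x_0$, and take a union bound. The conditional probability that $E$ holds and another cell wins is at most
$$\min(1,C_2U),\qquad U=\sum_{z\ne z^\star}e^{-\nu\Lambda\Delta_z/2},$$
where $C_2\ge1$ does not depend on $\Lambda$, $K$ or $n$.

We have $\min(1,C_2U)\le2C_2U/(1+U)$. The ratio $U/(1+U)$ is one minus the largest softmax weight of the scores $\nu\Lambda z\cdot x'/2$. Apply Lemma 8 to the vectors $z/\sqrt q$, which are $\zeta/\sqrt q$-separated, to get
$$\mathbb E\frac U{1+U}\le\frac{4\sqrt{2q\log K}}{\nu\Lambda\zeta^2}.$$
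Since $\nu\asymp\sqrt{\log K}$, a large constant $\Lambda$ makes the failure probability in this step at most $\tau$.

**Step 5: separation.** For large $K$, every $\mu$ satisfies $|\mu|/\sqrt n\le0.1$. Since $n\ge C_1\log K$, chi-squared concentration and a union bound apply to the selected vectors $(u-\mu)/\sqrt n$. With probability at least $1-\tau$, they have norms at most $1.1$ and mutual distances at least $1.3$. The selected vectors $u/\sqrt n$ then have norms at most $2$ and mutual distances at least $1$.

Multiply all logits in the pool by $\delta=(4+(q-1)\Lambda^2)^{-1/2}$. On the event just described, the selected set is $\delta$-separated. Whenever it is not, the client downloads only the fallback expert.

The failure probabilities in the five steps are $2\tau,\tau,2\tau,\tau,\tau$. This proves (6). ∎

**Proof of Theorem 3.** Apply Lemma 10 with error $\varepsilon^2/2$ and
$$n=\lfloor\log M\log K/(2C_1)\rfloor.$$
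If $C$ is large enough, the hypotheses hold and the pool has at most $M$ experts. Pad it to exactly $M$.

By Markov's inequality, the unit tensors $A$ with $\min_S\|y_A-f_S\|\le\varepsilon$ have measure at least $1/2$. Take a maximal 1-separated subset of them. The balls of radius $1$ around its points cover this set. By (F2) with $t=1/2$, each ball has spherical measure at most $e^{-nr^{q-1}/8}$. The subset therefore has at least $\frac12e^{nr^{q-1}/8}\ge M^{c(\log K)^q}$ elements. ∎

**Proof of Corollary 4.** *Upper bound.* If $K\ge C_1$, apply Lemma 10 with $q=1$, $n=d$, and $\min(K,\lfloor e^{\sqrt d}\rfloor)$ in place of $K$. If $K<C_1$, take linear experts forming a $\sqrt\varepsilon$-net of the sphere, give them zero logits, and let each client download one. Then $\log M\le d\log(3/\sqrt\varepsilon)=O_\varepsilon(d/\log K)$.

*Lower bound.* Put $K'=\min(K,M)$ and $\eta=(1-\sqrt\varepsilon)/12$. Theorem 2(a) and (1) give a list with
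$$\log|\mathcal H|\le C\log M\log K',\qquad\mathbb E_w\min_{h\in\mathcal H}\|y_w-h\|\le1-8\eta.$$
After applying $\Pi_1$, we may identify each $h$ with a vector. By Markov's inequality, the balls of radius $s=1-4\eta$ around these vectors cover at least a $4\eta$ fraction of the sphere.

If $|w|=1$ and $|w-h|\le s$, then $h\ne0$ and
$$\frac{w\cdot h}{|h|}\ge\frac{1-s^2+|h|^2}{2|h|}\ge\sqrt{1-s^2}.$$
Fact (F2) now gives $|\mathcal H|\ge4\eta\,e^{d(1-s^2)/2}$. For large $d$, it follows that $\log M\log K'\ge cd$. This implies both $\log M\ge cd/\log K$ and $\log M\ge\sqrt{cd}$. ∎

**Proof of Proposition 6.** Take zero logits, so that every softmax weight is $1/M$. In this proof, $x_j$ denotes the $j$th coordinate of $x$.

(i) Let $f_j(x)=Mx_j/\sqrt K$. Form $K$ disjoint groups of $N=\lfloor M/K\rfloor$ experts, and pick one expert from each group. The resulting predictor is a unit-norm linear function. Two choices that differ in at least $K/2$ groups are at distance at least $1$. Each choice differs in fewer than $K/2$ groups from at most $2^KN^{K/2}$ choices. Greedy packing gives at least $(N/4)^{K/2}$ targets.

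(ii) Use the experts $M\theta x_j/\sqrt d$, for $j\in[d]$ and $\theta\in\eta\mathbb Z\cap[-R,R]$. For each $j$, take $\theta$ within $\eta$ of $\sqrt d\,w_j$ if $|\sqrt d\,w_j|\le R$, and take $\theta=0$ otherwise. Since $\mathbb E(\sqrt d\,w_j)^4\le3$, the mean squared error is at most $\eta^2+3/R^2$. Choose $\eta$ and $R$ to make this at most $\varepsilon$. ∎

## Appendix D: Proof of Theorem 5

Without separation, routing cells can be very thin and Lemma 8 no longer helps. We show that a cell of measure $p$ has at most $\log(1/p)$ troublesome directions, and we treat these separately. The quantity $d-\operatorname{tr}\Sigma$ below is a centered version of the total convex influence studied in [18].

For a finite set $\mathcal D$ of nonzero vectors and $\xi\in\mathbb R^d$, define
$$\alpha(\xi)=\max_U\frac{|P_U\xi|^2}{\dim U}.$$
Here $U$ ranges over the nonzero subspaces spanned by elements of $\mathcal D$, and $P_U$ is the orthogonal projection onto $U$. Set $\alpha=0$ if $\mathcal D$ is empty.

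**Lemma 11.** *Partition $\mathbb R^d$, up to null sets, into at most $N$ convex polyhedra whose facet normals are parallel to elements of $\mathcal D$. Let $p_i>0$ and $c_i$ be their Gaussian measures and conditional means. For every $\xi$,*
$$\sum_ip_i\,|\xi\cdot c_i|\le11\sqrt{\alpha(\xi)}\,\log N .$$

*Proof.* Write $\alpha=\alpha(\xi)$ and $\lambda=e^{3/2}\sqrt\alpha$. Fix one cell, with measure $p$, conditional mean $c$ and conditional covariance $\Sigma$. Put $\sigma(u)=\sqrt{u^\top\Sigma u}$.

*Removing thin directions.* Start with $U=\{0\}$. As long as some $u\in\mathcal D$ satisfies
$$|\xi\cdot P_{U^\perp}u|>\lambda\sigma(u),$$
replace $U$ by the span of $U$ and $u$. Suppose that $r\ge1$ vectors $u_1,\dots,u_r$ are added. Let $o_i$ be their orthonormal Gram–Schmidt vectors, and let $l_i=u_i\cdot o_i>0$. The inequality of arithmetic and geometric means gives
$$\alpha^{r/2}\ge\prod_i|\xi\cdot o_i|>\lambda^r\prod_i\frac{\sigma(u_i)}{l_i}. \tag{9}$$

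Conditionally on the cell, the vector $(u_i\cdot x)_{i\le r}$ has density at most $\big(p(2\pi)^{r/2}\prod_il_i\big)^{-1}$. Its differential entropy is therefore at least $\log\big(p(2\pi)^{r/2}\prod_il_i\big)$. The entropy is also at most $\sum_i\log\big(\sqrt{2\pi e}\,\sigma(u_i)\big)$. Hence
$$\prod_i\frac{\sigma(u_i)}{l_i}\ge p\,e^{-r/2}.$$
Substituting into (9) gives $r\le\log(1/p)$, which also holds if $r=0$. By Lemma 7,
$$|P_U\xi\cdot c|\le\sqrt{\alpha r}\sqrt{2\log(1/p)}\le\sqrt{2\alpha}\,\log(1/p). \tag{10}$$

*The remaining directions.* Let $\xi'=P_{U^\perp}\xi$. Each facet $F$ lies in a hyperplane $\{n_F\cdot x=t_F\}$, where $n_F$ is the outer unit normal. Let $s_F$ be the surface integral of the Gaussian density over $F$. The stopping rule gives $|\xi'\cdot n_F|\le\lambda\sigma(n_F)$.

Conditionally on the cell, $t_F-n_F\cdot x$ is nonnegative, and it has a log-concave density by Prékopa's theorem. Thus (F3) gives $\sigma(n_F)\le t_F-n_F\cdot c$.

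Apply the divergence theorem to the Gaussian density times a constant field, and then times the field $x-c$. This gives
$$pc=-\sum_Fs_Fn_F,\qquad\sum_Fs_F(t_F-n_F\cdot c)=p\,(d-\operatorname{tr}\Sigma).$$
Consequently,
$$p\,|\xi'\cdot c|\le\lambda\,p\,(d-\operatorname{tr}\Sigma). \tag{11}$$

*Summing over cells.* The law of total variance and Lemma 7 give
$$\sum_ip_i(d-\operatorname{tr}\Sigma_i)=\sum_ip_i|c_i|^2\le2\log N.$$
Multiply (10) by $p$, add (11), and sum over the cells. The total is at most $(\sqrt2+2e^{3/2})\sqrt\alpha\log N\le11\sqrt\alpha\log N$. ∎

**Proof of Theorem 5.** Let $\mathcal D$ consist of the nonzero differences $v_i-v_j$ with $i<j$ and the nonzero gradients of the experts. Then $|\mathcal D|\le M^2$. For standard Gaussian $\xi$, a union bound and the identity $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$ give
$$\Pr(\alpha(\xi)>t)\le\sum_{r\ge1}\big(\sqrt2\,M^2e^{-t/4}\big)^r.$$
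Hence $\mathbb E\alpha(\xi)\le C\log M$.

Clip at $R=\sqrt3/\eta$, so that (5) holds for every $y_w$. We can write
$$\bar f_S(x)=\frac12\int_{-R}^R\operatorname{sign}(f_S(x)-\theta)\,d\theta .$$
For each $\theta$, split every routing cell along the hyperplane, if there is one, on which its expert equals $\theta$. This gives at most $2K$ convex polyhedra with normals parallel to elements of $\mathcal D$. The integrand is constant on the interior of each. Lemma 11 therefore yields, for all $S$ simultaneously,
$$\xi\cdot\mathbb E[x\bar f_S(x)]\le11R\sqrt{\alpha(\xi)}\,\log(2K).$$

So $\{\Pi_1\bar f_S\}_S$ has Gaussian width $O(R\log K\sqrt{\log M})$. By (F1), it has an $\eta$-cover $\mathcal H$ of the claimed size. By (5),
$$\min_{h\in\mathcal H}\|y_w-h\|\le\|y_w-\bar f_S\|+\eta\le\|y_w-f_S\|+2\eta.$$

Finally, the cap argument in the proof of Corollary 4 gives $\log M\,(\log\min(K,M))^2\ge cd$. This implies both $\log M\ge cd/(\log K)^2$ and $\log M\ge(cd)^{1/3}$. ∎
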